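# Identifying Every Network from Panel Data: Heterogeneous Slopes and the Exact Identified Set

Claude

*Autonomous unpublished manuscript*

## Abstract

When do panel data on outcomes and covariates reveal an unobserved network? De Paula, Rasul and Souza (2025) state a global identification theorem for the linear social interactions model, assuming a common slope on own covariates and an asymmetry in the network. This paper computes the identified set of that model exactly. With $N$ individuals it is a continuum if the network is walk-regular, and otherwise has at most $N-2$ points. For every $N\ge4$ the bound is attained under their assumptions, so their theorem needs correcting. Two global identification theorems are proved in its place. The first lists exactly the directed graphs on which almost all link weights are identified. The second allows individual-specific slopes: **every** row-normalized network is then globally identified, together with the endogenous and exogenous social effects, for almost every vector of slopes. It needs one covariate and no asymmetry, sparsity, connectedness or sign condition.

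*JEL Classification: C31, C33, D85.*

## 1 Introduction

Researchers who study peer effects often observe what individuals do, but not who influences whom. Repeated observations may fill the gap, because a change in one person's circumstances leaves a trace in the outcomes of others. The difficulty is that the trace mixes direct and indirect influence.

Consider individuals $i=1,\dots,N$, observed in instances $t=1,\dots,T$, with

$$
y_{it}=\rho_0\sum_{j}W_{0,ij}\,y_{jt}+\beta_{0i}\,x_{it}+\gamma_0\sum_jW_{0,ij}\,x_{jt}+\epsilon_{it}. \tag{1}
$$

The network $W_0$, the endogenous effect $\rho_0$, the exogenous effect $\gamma_0$ and the slopes $\beta_{0i}$ are all unknown.

The benchmark is de Paula, Rasul and Souza (2025), henceforth dPRS. They take the slopes to be equal and require the diagonal of $W_0^2$ to be non-constant. Their Theorem 1 proves local identification. Their Theorem 2 asserts global identification once the sign of $\rho_0\beta_0+\gamma_0$ is known. Their Appendix B treats unequal slopes when $\rho_0=0$, when $\gamma_0=0$, or when another covariate has a common slope. For the general case it conjectures that further restrictions, such as row-sum normalization, would deliver identification.

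This paper has three main results.

1. **The exact identified set with a common slope** (Theorem 1 and Proposition 1). Local identification holds if and only if some power of $W_0$ has a non-constant diagonal. There are then at most $N-2$ observationally equivalent structures. For $N\ge4$, any $N-2$ values of $\rho$ in $(-1,1)$ can be observationally equivalent under the assumptions of dPRS. Their Theorem 2 is therefore false as stated.

2. **A classification of graphs** (Theorem 2). With a common slope, almost all weights on a directed graph are globally identified, unless the graph belongs to one of three explicit families. The researcher need not know the graph.

3. **Identification of every network** (Theorem 3). With individual-specific slopes, every row-normalized $W_0$ is globally identified for all slope vectors outside the zero set of a nonzero polynomial. This confirms the conjecture of dPRS under the restriction they suggest.

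The third result is the central one. It enlarges the model by $N-1$ parameters, yet it removes every condition on the shape of the network.

The literature begins with the reflection problem of Manski (1993). For a known network, Bramoullé, Djebbari and Fortin (2009) give identification conditions, and Aquaro, Bailey and Pesaran (2021) allow heterogeneous coefficients. Blume, Brock, Durlauf and Jayaraman (2015) use partial knowledge of the network, and Rose (2015) uses sparsity. Manresa (2016) has an unknown network and individual slopes, but no endogenous effect. Lewbel, Qu and Tang (2023) recover social effects without link data from many groups. Their idea of comparing reduced forms across covariates is related to Section 2.3 below. Boot and Juodis (2026) test for peer effects under heterogeneous slopes without recovering the network.

On the mathematical side, the fractional-linear relation between the eigenvalues of the network and those of the reduced form appears in dPRS. Walk-regularity is due to Godsil and McKay (1980). Kloster, Král' and Sullivan (2018) and Horton, Kloster and Sullivan (2019) show that a function of an adjacency matrix can have constant diagonal without walk-regularity. The same phenomenon underlies Proposition 1. In a different network model, Hansson (2026) shows that generic local identification need not be global.

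Section 2 states the results and Section 3 concludes. Proofs are in the Appendix. Numbered results of dPRS refer to their October 2023 manuscript.

## 2 Identification

### 2.1 Setup

Let $N\ge2$, let $\iota$ be the vector of ones, and write $\theta=(W,\rho,\gamma,\beta)$ with $\beta\in\mathbb R^N$. Put

$$
B=\operatorname{diag}(\beta),\qquad L=I-\rho W,\qquad d=\rho\beta+\gamma\iota,\qquad D=\operatorname{diag}(d).
$$

A subscript $0$ marks true values. The matrix $A_{-i}$ is $A$ without row and column $i$. The reduced form of (1) is $y_t=\Pi_0x_t+\nu_t$, where $\Pi_0=\Pi(\theta_0)$ and

$$
\Pi(\theta)=(I-\rho W)^{-1}(B+\gamma W).
$$

As in dPRS, the parameters are constant over $t$ and the disturbances are restricted only by $\mathbb E[\epsilon_t\mid x_t]=0$. If $\mathbb E[x_tx_t']$ is nonsingular, the data identify $\Pi_0$. Individual fixed effects can be removed by demeaning, given strict exogeneity.

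The *identified set* consists of all $\theta$ in the parameter space with $\Pi(\theta)=\Pi_0$. The point $\theta_0$ is *locally identified* if it is isolated in this set, and *globally identified* if it is the only element.

The following assumptions are those of dPRS, with (A3) imposed individual by individual.

- **(A1)** $W_{ii}=0$ for all $i$.
- **(A2)** $\|\rho W\|_\infty<1$, that is, $\sum_j|\rho W_{ij}|<1$ for all $i$.
- **(A3)** $\rho\beta_i+\gamma\ne0$ for all $i$.
- **(A4)** The first row of $W$ sums to one.
- **(A4′)** Every row of $W$ sums to one.

Together, (A2) and (A4) imply $|\rho|<1$. Links may be negative, and no a priori bound on $W$ is needed. There are two parameter spaces:

$$
\Theta^c=\{\theta:\text{(A1)–(A4) hold and }\beta_1=\dots=\beta_N\},\qquad
\Theta^h=\{\theta:\text{(A1)–(A3) and (A4′) hold}\}.
$$

In $\Theta^c$, the symbol $\beta$ also denotes the common slope. The following further assumption of dPRS is **not** imposed here.

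- **(A5)** The diagonal of $W^2$ is not constant.

Under (A1)–(A3), the definition of $\Pi=\Pi(\theta)$ gives three identities:

$$
\rho\Pi+\gamma I=L^{-1}D,\qquad \Pi=B+W(\rho\Pi+\gamma I),\qquad \Pi=B+L^{-1}WD. \tag{2}
$$

They reduce the identification problem to one unknown, the ratio $\rho:\gamma$. Call $(r,g)\in\mathbb R^2$ *regular* if $M=r\Pi_0+gI$ is invertible and $M^{-1}$ has no zero on its diagonal. For such a pair define

$$
b_i=\frac{(\Pi_0M^{-1})_{ii}}{(M^{-1})_{ii}},\qquad V=\big(\Pi_0-\operatorname{diag}(b)\big)M^{-1}.
$$

**Lemma 1.** *The structures that satisfy (A1)–(A3) and have reduced form $\Pi_0$ are exactly*

$$
(W,\rho,\gamma,\beta)=(V/c,\;cr,\;cg,\;b),
$$

*where $(r,g)$ is regular, $\|rV\|_\infty<1$ and $c\ne0$. In particular, two such structures that satisfy (A4) and have proportional $(\rho,\gamma)$ are equal.*

Each parameter space adds $N-1$ equations in the ratio $r:g$. In $\Theta^c$ the $b_i$ must be equal, and in $\Theta^h$ the row sums of $V$ must be equal. Assumption (A5) does not ensure that these equations have only one solution.

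**Example 1.** Let

$$
W(p,q)=\begin{pmatrix}0&1/3&1/3&1/3\\0.3&0&p&q\\0.3&q&0&p\\0.3&p&q&0\end{pmatrix},
$$

and consider two structures with a common slope.

| | Network | $\rho$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|
| $\theta_0$ | $W_0=W(0.575,\,0.125)$ | $1/2$ | $2.64$ | $0$ |
| $\theta$ | $W=W(0.45,\,0.25)$ | $17/264$ | $2.94$ | $2$ |

Direct multiplication gives $W_0W+1.47\,W_0-2.17\,W=0.3\,I$. This is the equation $\beta_0(I-\rho W)=(I-\rho_0W_0)(\beta I+\gamma W)$, so $\Pi(\theta)=\Pi(\theta_0)$.

Both networks are non-negative, irreducible and row-normalized. Both satisfy (A5): the first diagonal entry of the square is $0.3$, while the others are $0.24375$ for $W_0$ and $0.325$ for $W$. In both structures $0<\rho<\sqrt2/2$ and $\rho\beta+\gamma>0$.

The example contradicts Theorem 2 and Corollaries 2–4 of dPRS. Their proof needs $\Pi(\cdot)$ to be a proper map. It shows that pre-images of compact sets are bounded, and closed relative to the parameter space. This does not make them compact, because the parameter space is not closed. Their local result is unaffected.

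### 2.2 Main Identification Results

Call $W$ *walk-regular* if $W^k$ has constant diagonal for every $k\ge1$. Let $\phi_i(\lambda)=\det(\lambda I-W_0)_{-i}$, and let $\Lambda$ be the set of real $\lambda$, other than eigenvalues of $W_0$, at which

$$
\phi_1(\lambda)=\dots=\phi_N(\lambda). \tag{3}
$$

For $\lambda\in\Lambda$, the matrix $R=(\lambda I-W_0)^{-1}$ has a constant diagonal entry $h$. Let $s$ be the first row sum of $R-hI$, and let $\eta=\rho_0+(1-\rho_0\lambda)h$. When $s\eta\ne0$, define $\theta(\lambda)$ by

$$
W=\frac{R-hI}{s},\qquad \rho=\frac{s(\rho_0\lambda-1)}{\eta},\qquad
\gamma=\frac{s(\beta_0+\gamma_0\lambda)}{\eta},\qquad
\beta=\frac{(\beta_0+\gamma_0\lambda)h-\gamma_0}{\eta}. \tag{4}
$$

**Theorem 1.** *Let $\theta_0\in\Theta^c$. Its identified set in $\Theta^c$ consists of $\theta_0$ and those $\theta(\lambda)$, $\lambda\in\Lambda$, that are defined and satisfy (A2). These points are distinct. Moreover:*

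*(i) If $W_0$ is walk-regular, the set is a continuum and $\theta_0$ is not locally identified.*

*(ii) Otherwise, the set has at most $N-2$ elements.*

Thus (A5) does give global identification when $N=3$. For larger $N$, neither (A5) nor the sign restrictions of dPRS improve the bound.

**Proposition 1.** *Let $N\ge4$, and let $\rho_1,\dots,\rho_{N-2}$ be any distinct numbers in $(-1,1)$. There is a reduced form whose identified set in $\Theta^c$ has exactly $N-2$ elements, with these endogenous effects. Each element satisfies (A4′), (A5), $\rho\beta+\gamma>0$, and $W_{ij}>0$ for all $i\ne j$.*

The next theorem determines when such failures are confined to a null set of weights. A statement about almost all matrices would say nothing about networks with absent links, so the theorem fixes the pattern of links.

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$, without loops, with at least one edge leaving node 1. Let $\mathcal W(\mathcal G)$ be the affine space of matrices that satisfy (A4) and have $W_{ij}=0$ unless $i\to j$ is an edge. Cycles are simple and directed, so a reciprocated link is a cycle of length two. Call two nodes *twins* if they lie on exactly the same cycles.

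Say that $\mathcal G$ is *exceptional* in any of the following cases:

- (a) it has no cycle;
- (b) it is a single cycle through all $N$ nodes;
- (c) it has exactly two classes of twins, they differ in size, and each is the node set of a cycle.

**Theorem 2.** *If $\mathcal G$ is not exceptional, then for almost every $W_0\in\mathcal W(\mathcal G)$, every $\theta_0\in\Theta^c$ with network $W_0$ is globally identified in $\Theta^c$. If $\mathcal G$ is also strongly connected, the same holds for almost every non-negative row-normalized $W_0\in\mathcal W(\mathcal G)$.*

*If $\mathcal G$ is exceptional, global identification fails on a nonempty relatively open subset of $\{\theta_0\in\Theta^c:W_0\in\mathcal W(\mathcal G)\}$.*

Competing structures may have any pattern of links and any signs. The positive part covers every connected graph on at least three nodes whose links are all reciprocated. It also covers graphs on which (A5) always fails, such as two directed triangles that share one node.

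Theorem 2 is silent about particular weights, such as equal weights on a ring or on a complete graph. These two networks are walk-regular, so they are not identified under a common slope. Heterogeneous slopes remove all such exceptions.

**Theorem 3.** *Let $N\ge2$. Fix any $W_0$ and $\rho_0$ that satisfy (A1), (A2) and (A4′), and any $\gamma_0$ with $(\rho_0,\gamma_0)\ne(0,0)$. There is a nonzero polynomial $\Psi$ on $\mathbb R^N$ such that, whenever $\Psi(\beta_0)\ne0$, the structure $\theta_0=(W_0,\rho_0,\gamma_0,\beta_0)$ belongs to $\Theta^h$ and is globally identified in $\Theta^h$.*

In particular, identification holds with probability one if the slopes have a joint density given $(W_0,\rho_0,\gamma_0)$. The slopes may depend on the network, and their dispersion may be arbitrarily small. Competing structures range over all of $\Theta^h$.

The proof shows that a competing structure forces an affine transform of $\beta_0$ to solve a polynomial system that depends only on $(W_0,\rho_0)$. The competitor has one free parameter, the ratio $\rho:\gamma$. It is therefore enough that the solutions have codimension at least two. Lemma 2 in the Appendix proves this for every network on at least three nodes with no zero column.

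For the linear-in-means network, the exceptional slopes can be found exactly.

**Example 2.** If $W_0=(\iota\iota'-I)/(N-1)$, then $\theta_0\in\Theta^h$ is globally identified if and only if the slopes are not all equal.

Three remarks show the limits of any strengthening of Theorem 3.

- Some slope vectors must be excluded, by Example 2.
- Assumption (A4′) cannot be replaced by (A4). By Lemma 1, every ratio near $\rho_0:\gamma_0$ would then give an equivalent structure.
- Letting $\rho$ or $\gamma$ also vary across individuals would give $N^2+1$ free parameters for $N^2$ reduced-form coefficients.

Allowing heterogeneity also costs nothing when it is absent. Suppose $\theta_0\in\Theta^h$ has equal slopes. Then $\Pi_0\iota$ is a constant vector. For any equivalent $\theta\in\Theta^h$, so is $\beta+\gamma\iota=L\Pi_0\iota$. Hence $\theta\in\Theta^c$, and Theorem 1 applies.

### 2.3 Extensions

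#### 2.3.1 Several Covariates

With $K$ covariates, the data identify $\Pi_k=L^{-1}(B_k+\gamma_kW)$ for $k=1,\dots,K$. Now $\gamma$ and each individual's slope $\beta_j$ are vectors in $\mathbb R^K$, and (A3) requires the vector $d_j=\rho\beta_j+\gamma$ to be nonzero. For $K\ge2$ an explicit condition is available, and one normalized row suffices.

**Proposition 2.** *Let the parameter space be defined by (A1)–(A4). Suppose that three individuals have nonzero columns in $W_0$, and that their slope vectors do not lie on one affine line. Then $\theta_0$ is globally identified.*

#### 2.3.2 Common Shocks

Add to (1) a shock $\alpha_t$ that may depend arbitrarily on the covariates. Under (A4′), the data then identify only $(I-\iota\iota'/N)\Pi_k$.

**Proposition 3.** *Let the parameter space be defined by (A1)–(A3) and (A4′), and allow common shocks. Suppose that three individuals have columns of $W_0$ that are not constant off the diagonal, and that their slope vectors do not lie on one affine line. Then the identified set consists of the points of the parameter space of the form*

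$$
W=\frac{(1+\mu\rho_0)W_0+\mu(\iota\iota'-I)}{c},\qquad
(\rho,\gamma)=c(\rho_0,\gamma_0),\qquad
\beta_j=\beta_{0j}+\mu d_{0j}, \tag{5}
$$

*where $\mu\in\mathbb R$ and $c=1+\mu(\rho_0+N-1)\ne0$. The set is a singleton if the parameter space is further restricted to $\rho>0$ and to non-negative networks with at least one absent link, whose position need not be known.*

The structures in (5) are observationally equivalent for any $K$ and any slopes. So some restriction beyond row normalization is unavoidable under common shocks.

This also affects Proposition 1 of dPRS, which asserts that $(I-\iota\iota'/N)\Pi_0$ determines $\Pi_0$. Take $\theta_0$ from Example 1 and a small $\mu>0$. Then (5) leaves the first matrix unchanged, and by Theorem 1(ii) it changes the second.

## 3 Discussion

With a common slope, recovering an unobserved network rests on differences in the closed walks through individuals. Any such difference gives a finite identified set, but not always a single point. With individual-specific slopes, generic differences in the slopes suffice for every row-normalized network. In either model, Lemma 1 lets a researcher compute the whole identified set from $\Pi_0$ by solving equations in one unknown.

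The results concern population identification with $N$ fixed. They do not say how precisely the network can be estimated. Example 2 suggests that precision will depend on the dispersion of the slopes when the network is close to walk-regular. Quantifying that dependence remains open.

## A Proofs

Two standard facts about dimension are used (Shafarevich, 2013, Chapter 1).

- **(F1)** If real polynomials in $n$ variables have no nonconstant common real factor, their common zero set in $\mathbb C^n$ is empty or has dimension at most $n-2$.
- **(F2)** Consider an algebraic set of dimension at most $n-1$ and a rational map into $\mathbb C^n$. The image of the points where the map is defined lies in the zero set of a nonzero polynomial. Taking real or imaginary parts, the real points of the image lie in the zero set of a nonzero real polynomial, which is a null set.

### Lemma 1

*Proof.* Let $\theta$ satisfy (A1)–(A3) with reduced form $\Pi_0$, and write $(\rho,\gamma)=c(r,g)$. By (A3), $c\ne0$. By (2), $M$ is invertible and $M^{-1}=cD^{-1}L$, whose diagonal entries $c/d_i$ are nonzero. Also by (2), $cW=(\Pi_0-B)M^{-1}$. The zero diagonal of $W$ forces $\beta=b$, and so $cW=V$. Since $\rho W=rV$, (A2) is the stated inequality.

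Conversely, define $\theta$ by the formula in the lemma. The matrix $V$ has zero diagonal, so (A1) and (A2) hold. The equation $VM=\Pi_0-B$ rearranges to $L\Pi_0=B+\gamma W$. Then $D=cLM$ is invertible, which is (A3).

Finally, (A4) forces $c$ to be the first row sum of $V$. ∎

The next proofs also use the following identity. For any $(\rho,\gamma)$,

$$
\rho\Pi_0+\gamma I=L_0^{-1}(\rho B_0+\gamma I-\delta W_0),\qquad \delta=\gamma\rho_0-\rho\gamma_0. \tag{6}
$$

By Lemma 1, every element of the identified set other than $\theta_0$ has $\delta\ne0$.

### Theorem 1

*Proof.* Write $d_0=\rho_0\beta_0+\gamma_0\ne0$. Each ratio other than $\rho_0:\gamma_0$ has a unique representative $(r,g)$ with $g\rho_0-r\gamma_0=1$. These representatives correspond one-to-one to $\lambda=r\beta_0+g\in\mathbb R$, through

$$
r=(\rho_0\lambda-1)/d_0,\qquad g=(\beta_0+\gamma_0\lambda)/d_0.
$$

By (6), $M=L_0^{-1}(\lambda I-W_0)$. So $M$ is invertible exactly when $\lambda$ is not an eigenvalue of $W_0$. In that case

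$$
M^{-1}=\rho_0I+(1-\rho_0\lambda)R,\qquad \Pi_0M^{-1}=-\gamma_0I+(\beta_0+\gamma_0\lambda)R.
$$

For a regular pair, therefore,

$$
b_i=\frac{(\beta_0+\gamma_0\lambda)R_{ii}-\gamma_0}{(1-\rho_0\lambda)R_{ii}+\rho_0}.
$$

This fractional-linear function of $R_{ii}$ has determinant $d_0\ne0$, so it is injective. Since $R_{ii}=\phi_i(\lambda)/\det(\lambda I-W_0)$, the $b_i$ are equal exactly when $\lambda\in\Lambda$.

For $\lambda\in\Lambda$, regularity means $\eta\ne0$, and substitution gives $V=(d_0/\eta)(R-hI)$. Assumption (A4) requires $c=d_0s/\eta\ne0$. Lemma 1 now yields (4). Distinct ratios give distinct points.

For large $\lambda$ we have $R=\sum_{k\ge0}\lambda^{-k-1}W_0^k$. Hence $W_0$ is walk-regular if and only if the $\phi_i$ are the same polynomial. The expansion also gives, for large $\lambda\in\Lambda$,

$$
h=\lambda^{-1}+O(\lambda^{-3}),\quad R-hI=\lambda^{-2}W_0+O(\lambda^{-3}),\quad s=\lambda^{-2}+O(\lambda^{-3}),\quad \eta=\lambda^{-1}+O(\lambda^{-2}).
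$$

So $\theta(\lambda)$ is defined for large $\lambda\in\Lambda$, and

$$
\theta(\lambda)=\theta_0+O(1/\lambda), \tag{7}
$$

uniformly over bounded sets of $\theta_0$.

(i) If $W_0$ is walk-regular, every large $\lambda$ lies in $\Lambda$. By (7), $\theta(\lambda)$ then satisfies (A2) and tends to $\theta_0$.

(ii) Otherwise $N\ge3$, since $\phi_1=\phi_2=\lambda$ when $N=2$. Because $W_0$ has zero diagonal,

$$
\phi_i(\lambda)=\lambda^{N-1}+\Big[(W_0^2)_{ii}-\tfrac12\operatorname{tr}W_0^2\Big]\lambda^{N-3}+\text{lower terms}. \tag{8}
$$

Some difference $\phi_i-\phi_j$ is nonzero, and it has degree at most $N-3$. Hence $|\Lambda|\le N-3$. ∎

### Proposition 1

*Proof.* Put $n=N-1$ and $m=N-2$. The networks will consist of a hub, individual 1, joined to a circulant network on the other $n$ individuals.

*Step 1: an auxiliary polynomial.* For $a$ slightly below $1/n$, set

$$
u_l=\frac{1-\rho_l}{1+a\rho_l}>0,\qquad \kappa=\frac{n-a}{1+a}=m+\varepsilon.
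$$

Then $\varepsilon\downarrow0$ as $a\uparrow1/n$, and each $u_l$ has a positive limit. Write $\prod_{l=1}^m(u-u_l)=\sum_kq_ku^k$, and define the monic real polynomial

$$
\chi(u)=\sum_{k=0}^m\frac{\varepsilon}{\kappa-k}\,q_ku^k.
$$

It satisfies $\kappa\chi(u)-u\chi'(u)=\varepsilon\prod_l(u-u_l)$.

As $a\uparrow1/n$, the polynomial $\chi(\varepsilon^{1/m}y)/\varepsilon$ tends to $y^m+(-1)^mC$ for some $C>0$. The limit has simple nonzero roots. None is real if $m$ is even, and exactly one is real if $m$ is odd.

For small $\varepsilon$, the roots $\zeta_1,\dots,\zeta_m$ of $\chi$ are therefore distinct and nonzero, and they tend to zero. They can be numbered so that $\zeta_{n-j}=\overline{\zeta_j}$. Evaluating $u\chi'(u)/\chi(u)$ at $u_l$ gives

$$
\sum_{j=1}^m\frac{u_l}{u_l-\zeta_j}=\kappa\qquad(l=1,\dots,m). \tag{9}
$$

*Step 2: the networks.* Let $\omega$ be a primitive $n$th root of unity. For $j=1,\dots,m$, let $J_j$ have zero first row and column, and entries $\omega^{j(k-k')}/n$ for $k,k'\ge2$. Put

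$$
\pi=\frac{(a,1/n,\dots,1/n)'}{1+a},\qquad J_\infty=\iota\pi',\qquad J_0=I-J_\infty-\sum_{j=1}^mJ_j.
$$

These matrices are idempotent, and the product of any two distinct ones is zero. The diagonal of $J_0$ equals $1/(1+a)$ at the hub and $a/(n(1+a))$ elsewhere. Define

$$
W_l=I-(1+a)\Big[J_0+\sum_{j=1}^m\frac{u_l}{u_l-\zeta_j}J_j\Big],\qquad
\Pi=J_\infty+\sum_{j=1}^m\frac{\zeta_j}{\zeta_j-1}J_j.
$$

Both are real, because $J_{n-j}=\overline{J_j}$. We have $W_l\iota=\iota$ and $(W_l)_{11}=0$. By (9), the other diagonal entries of $W_l$ equal $1-[a+(1+a)\kappa]/n=0$.

As $a\uparrow1/n$, $W_l$ tends to $(\iota\iota'-I)/n$. So its off-diagonal entries are positive for small $\varepsilon$, and (A2) holds with $\rho=\rho_l$.

*Step 3: equivalence.* Set $\gamma_l=(1-\rho_l)/(1+a)$ and $\beta_l=a\gamma_l$. Then $\rho_l\beta_l+\gamma_l=\gamma_l(1+a\rho_l)>0$.

On the ranges of $J_\infty$, $J_0$ and $J_j$, the matrix $W_l$ acts as $1$, $-a$ and $w_j=(\zeta_j+au_l)/(\zeta_j-u_l)$ respectively. Moreover,

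$$
1-\rho_lw_j=\frac{(1-\rho_l)(\zeta_j-1)}{\zeta_j-u_l},\qquad a+w_j=\frac{(1+a)\zeta_j}{\zeta_j-u_l}.
$$

Hence $(I-\rho_lW_l)\Pi=\beta_lI+\gamma_lW_l$ on each range. All $m$ structures have reduced form $\Pi$.

*Step 4: the count and (A5).* The $(1,1)$ entry of $(\lambda I-W_l)^{-1}$ has poles only at $1$ and $-a$. The $(2,2)$ entry also has a pole at $w_1\notin\{1,-a\}$. So $W_l$ is not walk-regular, and by Theorem 1 the identified set has no further element.

Taking $W_l$ as the true network, some nonzero $\phi_i-\phi_j$ has $N-3$ distinct roots. Its degree is therefore $N-3$, and (8) gives (A5). ∎

### Theorem 2

*Proof.* First, if all nodes are twins then (a) or (b) holds. Indeed, every cycle must then pass through all nodes, and adding an edge to such a cycle creates a shorter one.

Treat the edge weights as free variables, without imposing (A4). Let $\Delta_i(W)=\det(I-W)_{-i}$, so that $\phi_i(\lambda)=\lambda^{N-1}\Delta_i(W_0/\lambda)$ for $\lambda\ne0$. In the permutation expansion, $\Delta_i$ has one signed monomial for each family of disjoint cycles that avoids $i$. Different families give different monomials.

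Let $T_{ij}$ be the sum of the signed monomials of families that cover $i$ and avoid $j$. Then

$$
\Delta_i-\Delta_j=T_{ji}-T_{ij},
$$

and this vanishes exactly when $i$ and $j$ are twins. Every monomial of $T_{ij}$ contains one variable from row $i$ and none from row $j$.

*Step 1: common factors.* Let $\mathcal G$ be non-exceptional, so that some difference is nonzero. Let $p$ be the greatest common divisor of the differences. We claim that $p$ is homogeneous.

Suppose not. The polynomial $p$ has degree at most one in the variables of each row, and it must fail to be homogeneous in some row $i$. So $p=p_0+p_1$, with nonzero parts of degrees $0$ and $1$ in that row.

Let $j$ be any non-twin of $i$, and write $\Delta_i-\Delta_j=pq$ with $q\ne0$. Then $q$ is free of row $i$, and so

$$
p_0q=T_{ji},\qquad p_1q=-T_{ij}.
$$

It follows that $T_{ij}$ and $T_{ji}$ are nonzero, that $p_1$ and $q$ are free of row $j$, and that every monomial of $p_0$ contains a variable from row $j$.

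Thus $p$ also fails to be homogeneous in row $j$, where its part of degree one is $p_0$. The same argument, started from $j$, shows that $p_0$ is free of row $k$ for every non-twin $k$ of $j$. But $p_0$ involves the row of every non-twin of $i$. So every node is a twin of $i$ or of $j$, and there are exactly two classes, $S_i$ and $S_j$.

The node set of a cycle is a union of twin classes. Every monomial of $T_{ij}\ne0$ therefore comes from a single cycle with node set $S_i$, and has degree $|S_i|$. The same holds for $T_{ji}$ and $S_j$.

If $|S_i|\ne|S_j|$, then $\mathcal G$ is of type (c). If $|S_i|=|S_j|$, then $\Delta_i-\Delta_j$ is homogeneous, and so is its divisor $p$. Both cases are contradictions, which proves the claim.

*Step 2: a null set.* Let $\mathcal E$ be the set of weight matrices for which either (3) holds at some real $\lambda\ne0$, or the $\phi_i(0)$ share a nonzero value. We show that $\mathcal E$ is null.

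By (F1), the common zero set $\mathcal Z$ of the polynomials $(\Delta_i-\Delta_j)/p$ has codimension at least two. If (3) holds at $\lambda\ne0$, then either $W_0\in\lambda\mathcal Z$ or, by homogeneity, $p(W_0)=0$. By (F2), applied to scalar multiplication on $\mathbb C\times\mathcal Z$, these matrices form a null set.

Next, every monomial of $\phi_i(0)=\det(-W_0)_{-i}$ involves every row except row $i$. If one of these polynomials is nonzero, it therefore differs from each of the others, and they agree only on a null set. So $\mathcal E$ is null.

*Step 3: identification.* Let $W_0\notin\mathcal E$. Then $\Lambda\subseteq\{0\}$. If $0\in\Lambda$, then $h=0$ and $\eta=\rho_0$. If $\theta(0)$ is defined, (4) gives $\rho W=(\rho_0W_0)^{-1}$, which violates (A2). By Theorem 1, $\theta_0$ is globally identified.

The set $\mathcal E$ is invariant under nonzero scaling. By Fubini's theorem, it meets the hyperplane $\mathcal W(\mathcal G)$ in a relatively null set.

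The set $\mathcal E$ is also invariant under $W\mapsto\Gamma W\Gamma^{-1}$ for invertible diagonal $\Gamma$. Suppose $\mathcal G$ is strongly connected. By the Perron–Frobenius theorem, each matrix with positive weights on $\mathcal G$ is uniquely $c\,\Gamma W\Gamma^{-1}$, where $c>0$, $\Gamma$ is positive diagonal with $\Gamma_{11}=1$, and $W\iota=\iota$. This parametrization is a diffeomorphism, because the Perron root is simple. Fubini's theorem gives the statement for row-normalized networks.

*Step 4: exceptional graphs.* In cases (a) and (b), every $\Delta_i$ equals $1$, and Theorem 1(i) applies.

In case (c), let the classes have sizes $k<l$. Each class carries a unique cycle, since a chord would separate twins. Let $w_k$ and $w_l$ be the products of the weights along these two cycles. For positive weights, (3) holds at $\lambda=(w_l/w_k)^{1/(l-k)}$.

Choose an edge of the shorter cycle that does not leave node 1. Fix $\theta^*\in\Theta^c$ with weight zero on that edge and positive weights on the other edges of $\mathcal G$. For all $\theta_0$ close enough to $\theta^*$ with positive weights, $\lambda$ is as large as we please. By (7), $\theta(\lambda)$ then satisfies (A2), and it is a second point of the identified set. ∎

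The next lemma is the main step toward Theorem 3.

**Lemma 2.** *Let $n\ge3$. Let $W$ be a real $n\times n$ matrix with zero diagonal and no zero column, and let $|\rho W_{ij}|<1$ for all $i,j$. With $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$ and $A=\operatorname{adj}(X-W)$, define*

$$
P_i=(A\iota)_i,\qquad Q_i=\big(A(I-\rho W)\big)_{ii},\qquad F_{ij}=P_iQ_j-P_jQ_i.
$$

*Then the polynomials $F_{ij}\in\mathbb R[\xi]$, $i\ne j$, have no nonconstant common factor.*

*Proof.* Write

$$
E_{ij}=1+\rho W_{ij}\in(0,2),\qquad C_{ij}=W_{ij}E_{ji}.
$$

The matrix $C$ has the same zero entries as $W$.

*Step 1: inverting the variables.* Row $i$ of $A$ is free of $\xi_i$ and has degree at most one in each other variable. Substitute $\xi_k=1/z_k$ and set

$$
\tilde P_i=P_i\prod_{k\ne i}z_k,\qquad \tilde Q_i=Q_i\prod_{k\ne i}z_k,\qquad \tilde F_{ij}=\tilde P_i\tilde Q_j-\tilde P_j\tilde Q_i.
$$

Then $\tilde P_i$ and $\tilde Q_i$ are polynomials, free of $z_i$ and of degree at most one in each other variable.

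Let $Z=\operatorname{diag}(z)$. Let $W_{i,-i}$ and $W_{-i,i}$ be row $i$ and column $i$ of $W$ without their diagonal entry. Near $z=0$, define the row vector

$$
h_i=W_{i,-i}\,[(I-ZW)_{-i}]^{-1}Z_{-i}.
$$

The off-diagonal entries in row $i$ of $A(X-W)$ vanish, so $A_{i,-i}=A_{ii}h_i$. Hence

$$
\tilde P_i=(1+h_i\iota)\det(I-ZW)_{-i},\qquad
\tilde Q_i=(1-\rho h_iW_{-i,i})\det(I-ZW)_{-i}. \tag{10}
$$

The determinant has no linear term. So $\tilde P_i=1+\sum_kW_{ik}z_k+\cdots$ and $\tilde Q_i=1-\rho\sum_kW_{ik}W_{ki}z_k+\cdots$, which gives

$$
\tilde F_{ij}=\sum_k(C_{ik}-C_{jk})z_k+\text{higher terms}. \tag{11}
$$

On the $z_k$-axis, $\tilde P_k=\tilde Q_k=1$, while $\tilde P_i$ and $\tilde Q_i$ are affine. On that axis, therefore, $\tilde F_{ik}=C_{ik}z_k$ exactly.

Suppose that $p$ is a nonconstant common factor, of degree $m_k$ in $\xi_k$. Let $\tilde p=p(1/z)\prod_kz_k^{m_k}$. The polynomial $F_{ij}$ has degree at most one in each of $\xi_i$ and $\xi_j$, and at most two in each other variable. Also $\tilde F_{ij}=z_iz_jF_{ij}(1/z)\prod_{k\ne i,j}z_k^2$. It follows that

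$$
\tilde F_{ij}=\tilde p\,q_{ij},
$$

where $q_{ij}$ is a polynomial that is free of $z_i$ if $m_i\ge1$, and free of $z_j$ if $m_j\ge1$.

*Step 2: first-order terms.* Choose $k$ with $m_k\ge1$, and $i$ with $C_{ik}\ne0$. On the $z_k$-axis, $C_{ik}z_k=\tilde p\,q_{ik}(0)$. Hence $\tilde p(0)=0$.

Let $w$ be the gradient of $\tilde p$ at zero. By (11), $C_{ik}-C_{jk}=q_{ij}(0)w_k$ for all $i\ne j$ and all $k$. Put $v_i=q_{in}(0)$ for $i<n$, and $v_n=0$. Then $C_{ik}-C_{jk}=(v_i-v_j)w_k$, and taking $j=k$ gives

$$
C_{ik}=(v_i-v_k)w_k. \tag{12}
$$

Since $C$ has no zero column, $v$ is not constant and every $w_k$ is nonzero. So $m_k\ge1$ for every $k$. Consequently $q_{ij}$ is free of both $z_i$ and $z_j$, and $q_{ij}(0)=v_i-v_j$.

*Step 3: second-order terms.* We show that, for distinct $i,j,k$ with $v_i\ne v_j$,

$$
\frac{E_{ik}}{E_{ij}}+\frac{E_{jk}}{E_{ji}}=1
\qquad\text{or}\qquad
\frac{v_k-v_i}{E_{ik}}=\frac{v_k-v_j}{E_{jk}}. \tag{13}
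$$

By (10), near zero the equation $\tilde P_l/\tilde Q_l=1+\varepsilon$ is equivalent to

$$
h_l\big(\iota+(1+\varepsilon)\rho W_{-l,l}\big)=\varepsilon. \tag{14}
$$

By (12), $W_{ij}$ and $W_{ji}$ are nonzero. For small $\varepsilon$, consider the point with

$$
z_i=\frac{\varepsilon}{W_{ji}(E_{ij}+\varepsilon\rho W_{ij})},\qquad
z_j=\frac{\varepsilon}{W_{ij}(E_{ji}+\varepsilon\rho W_{ji})},
$$

and all other coordinates zero. There the only nonzero entry of $h_i$ is $W_{ij}z_j$, and that of $h_j$ is $W_{ji}z_i$. So (14) holds for $l=i$ and $l=j$, and $\tilde F_{ij}=0$.

On the $(z_i,z_j)$-plane, $q_{ij}$ is the nonzero constant $v_i-v_j$. Hence $\tilde p=0$ at this point. Therefore $\tilde F_{ik}=0$, and (14) also holds for $l=k$.

That last equation reads $W_{ki}y_i+W_{kj}y_j=\varepsilon$, where $y_i$ and $y_j$ solve

$$
y_i=z_i(E_{ik}+\varepsilon\rho W_{ik}+W_{ij}y_j),\qquad
y_j=z_j(E_{jk}+\varepsilon\rho W_{jk}+W_{ji}y_i).
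$$

We have $z_i=(\varepsilon/C_{ji})(1-\varepsilon\rho W_{ij}/E_{ij})+O(\varepsilon^3)$ and $W_{ij}y_j=\varepsilon E_{jk}/E_{ji}+O(\varepsilon^2)$. Thus

$$
y_i=\frac{\varepsilon E_{ik}+\varepsilon^2\sigma}{C_{ji}}+O(\varepsilon^3),\qquad
\sigma=\rho W_{ik}+\frac{E_{jk}}{E_{ji}}-\frac{\rho W_{ij}E_{ik}}{E_{ij}}
=\frac{E_{ik}}{E_{ij}}+\frac{E_{jk}}{E_{ji}}-1.
$$

The number $\sigma$ is symmetric in $i$ and $j$. So likewise $y_j=(\varepsilon E_{jk}+\varepsilon^2\sigma)/C_{ij}+O(\varepsilon^3)$. The coefficient of $\varepsilon^2$ in $W_{ki}y_i+W_{kj}y_j$ must vanish. Using (12),

$$
0=\sigma\Big(\frac{W_{ki}}{C_{ji}}+\frac{W_{kj}}{C_{ij}}\Big)
=\frac{\sigma}{v_j-v_i}\Big(\frac{v_k-v_i}{E_{ik}}-\frac{v_k-v_j}{E_{jk}}\Big).
$$

This proves (13).

*Step 4: contradiction.* Since $n\ge3$ and $v$ is not constant, we may relabel so that $v_1\le v_2\le v_3$ and $v_1<v_3$.

Apply (13) with $(i,j,k)=(1,3,2)$. The second alternative fails: its left side is non-negative, its right side is non-positive, and they are not both zero. Hence

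$$
\frac{E_{12}}{E_{13}}+\frac{E_{32}}{E_{31}}=1. \tag{15}
$$

In particular $E_{13}>E_{12}$ and $E_{31}>E_{32}$. These inequalities rule out the first alternative of (13) for the triples $(1,2,3)$ and $(2,3,1)$. So

$$
v_1<v_2\ \Longrightarrow\ \frac{v_3-v_1}{E_{13}}=\frac{v_3-v_2}{E_{23}},
\qquad\qquad
v_2<v_3\ \Longrightarrow\ \frac{v_2-v_1}{E_{21}}=\frac{v_3-v_1}{E_{31}}.
$$

At least one premise holds, and each conclusion implies the other premise. So both equalities hold. Combining them with (12),

$$
W_{12}=\frac{(v_1-v_2)w_2}{E_{21}}=-\frac{(v_3-v_1)w_2}{E_{31}},\qquad
W_{32}=\frac{(v_3-v_2)w_2}{E_{23}}=\frac{(v_3-v_1)w_2}{E_{13}}.
$$

Thus $W_{12}/E_{13}+W_{32}/E_{31}=0$, and (15) becomes $1/E_{13}+1/E_{31}=1$. This is impossible, because $E_{13}$ and $E_{31}$ lie in $(0,2)$. ∎

### Theorem 3

*Proof.* Since $(\rho_0,\gamma_0)\ne(0,0)$, the polynomial $\prod_i(\rho_0\beta_{0i}+\gamma_0)$ in $\beta_0$ is nonzero. Outside its zero set, $\theta_0\in\Theta^h$.

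Suppose that $\theta\in\Theta^h$ is equivalent to $\theta_0$ and different from it, so that $\delta\ne0$ in (6). In each of two cases, we find a nonzero polynomial that depends only on $(W_0,\rho_0,\gamma_0)$ and vanishes at $\beta_0$.

*Case 1: $\rho=0$.* Then $\rho_0\ne0$ and $\Pi_0=B+\gamma W$. So the off-diagonal entries in each row of $\Pi_0$ sum to $\gamma$.

Let $G=L_0^{-1}W_0$, and let $G^\circ$ be $G$ with its diagonal set to zero. By (2), $\Pi_0=B_0+GD_0$. Hence all entries of $G^\circ(\rho_0\beta_0+\gamma_0\iota)$ are equal.

The matrix $G$ is not diagonal. Otherwise $L_0^{-1}=I+\rho_0G$ would be diagonal, and so would $W_0=L_0G$, contrary to (A1) and (A4′). Choose $i\ne k$ with $G_{ik}\ne0$. Rows $i$ and $k$ of $G^\circ$ differ in column $k$. Equating entries $i$ and $k$ therefore gives a nontrivial affine equation in $\beta_0$.

*Case 2: $\rho\ne0$.* Put $\xi=(\rho\beta_0+\gamma\iota)/\delta$ and $X=\operatorname{diag}(\xi)$. By (2) and (6), $X-W_0$ is invertible and

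$$
(X-W_0)^{-1}L_0=\delta D^{-1}(I-\rho W).
$$

On the right, each row sum is $1-\rho$ times the diagonal entry in that row. Since $L_0\iota=(1-\rho_0)\iota$, for every $i$,

$$
(1-\rho_0)\big((X-W_0)^{-1}\iota\big)_i=(1-\rho)\big((X-W_0)^{-1}L_0\big)_{ii}. \tag{16}
$$

Fix a strongly connected component $S$ of the graph of $W_0$ with no edge leaving it. Every finite directed graph has one. Each row of $W_0$ has a nonzero off-diagonal entry, so $n=|S|\ge2$. By strong connectedness, the principal submatrix $W_S$ has no zero column.

The matrix $X-W_0$ is block triangular. The rows of its inverse indexed by $S$ are those of $(X_S-W_S)^{-1}$, padded with zeros. Form $P_i$, $Q_i$ and $F_{ij}$ from $(W_S,\rho_0)$ as in Lemma 2. Then (16) gives $(1-\rho_0)P_i(\xi_S)=(1-\rho)Q_i(\xi_S)$ for $i\in S$. Hence

$$
F_{ij}(\xi_S)=0\qquad\text{for all } i,j\in S.
$$

Suppose $n=2$, say $S=\{1,2\}$. Then $W_{0,12}=W_{0,21}=1$, and

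$$
F_{12}=(\xi_2+1)(\xi_1-\rho_0)-(\xi_1+1)(\xi_2-\rho_0)=(1+\rho_0)(\xi_1-\xi_2).
$$

As $\rho\ne0$, this forces $\beta_{01}-\beta_{02}=0$.

Suppose $n\ge3$. By Lemma 2 and (F1), the common zero set $\mathcal Z\subset\mathbb C^n$ of the $F_{ij}$ has dimension at most $n-2$. The pair $(r,g)=(\rho,\gamma)/\delta$ lies on the line $\ell=\{g\rho_0-r\gamma_0=1\}$ and has $r\ne0$. So $\beta_{0,S}$ lies in the image of $\mathcal Z\times\ell$ under the rational map

$$
(\xi_S,r,g)\mapsto(\xi_S-g\iota)/r.
$$

The set $\mathcal Z\times\ell$ has dimension at most $n-1$ and depends only on $(W_0,\rho_0,\gamma_0)$. So (F2) supplies the required polynomial.

Let $\Psi$ be the product of $\prod_i(\rho_0\beta_{0i}+\gamma_0)$ and the polynomials from the two cases, omitting Case 1 if $\rho_0=0$. ∎

### Example 2

*Proof.* Suppose the slopes are equal. The network is walk-regular, so Theorem 1(i) applies. The networks in (4) satisfy (A4′), because $R\iota$ is a constant vector. So $\theta_0$ is not identified in $\Theta^h$.

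Now suppose the slopes are not all equal. We have $L_0^{-1}W_0=aI+b\iota\iota'$ for scalars $a$ and $b$. Here $b\ne0$, because this matrix is not diagonal, as shown in Case 1 above. By (2), $\Pi_0=B_0+aD_0+b\iota d_0'$.

For an equivalent $\theta\in\Theta^h$, (2) also gives

$$
\Pi_0=B+W\Gamma+\rho b\,\iota d_0',\qquad \Gamma=\rho(B_0+aD_0)+\gamma I.
$$

Comparing off-diagonal entries, $W_{ij}\Gamma_{jj}=(1-\rho)b\,d_{0j}\ne0$. So each column of $W$ is constant off the diagonal, and (A4′) forces $W=W_0$.

Then $\Gamma$ is a scalar multiple of $D_0$. Hence $\rho\beta_{0j}+\gamma=c(\rho_0\beta_{0j}+\gamma_0)$ for some $c$ and all $j$. Two distinct slopes give $(\rho,\gamma)=c(\rho_0,\gamma_0)$, and Lemma 1 gives $\theta=\theta_0$. ∎

### Propositions 2 and 3

*Proof.* Let $U=\{0\}$ for Proposition 2, and $U=\operatorname{span}(\iota)$ for Proposition 3. Write $A\equiv\tilde A$ if every column of $A-\tilde A$ lies in $U$. Observational equivalence means $\Pi_k\equiv\Pi_{0k}$ for all $k$. The matrices $W$, $L$ and $L^{-1}$ of any admissible structure map $U$ into $U$. The identities (2) hold for each covariate, with $D_k=\rho B_k+\gamma_kI$.

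*Step 1: the social effects are proportional.* Let $\theta$ be equivalent to $\theta_0$. Let $j$ be one of the three individuals, and let $e_j$ be the $j$th unit vector. In both propositions, the hypothesis says that $W_0e_j\notin U+\operatorname{span}(e_j)$.

The same is true of $g_j=L_0^{-1}W_0e_j$. Indeed, $g_j-te_j\in U$ would give $(1+t\rho_0)W_0e_j-te_j\in U$. If $1+t\rho_0\ne0$, this contradicts the hypothesis. Otherwise $t\ne0$, and it gives $e_j\in U$, which is false. So $e_j$ and $g_j$ are linearly independent modulo $U$.

Take any $a\in\mathbb R^K$ orthogonal to $d_j$. Sum the $j$th columns of

$$
B_{0k}+L_0^{-1}W_0D_{0k}\equiv B_k+L^{-1}WD_k
$$

over $k$ with weights $a_k$. The result is

$$
a'(\beta_{0j}-\beta_j)\,e_j+(a'd_{0j})\,g_j\in U.
$$

Both coefficients must vanish. Hence $d_{0j}$ and $\beta_{0j}-\beta_j$ are multiples of $d_j$. So is $\gamma+\rho\beta_{0j}=d_j+\rho(\beta_{0j}-\beta_j)$. Taking exterior products,

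$$
0=(\gamma+\rho\beta_{0j})\wedge(\gamma_0+\rho_0\beta_{0j})
=\gamma\wedge\gamma_0+(\rho_0\gamma-\rho\gamma_0)\wedge\beta_{0j}.
$$

The differences of the three slope vectors span a plane. Subtracting these equations therefore gives $\rho_0\gamma=\rho\gamma_0$, and then $\gamma\wedge\gamma_0=0$. By (A3), neither $(\rho,\gamma)$ nor $(\rho_0,\gamma_0)$ is zero. Hence $(\rho,\gamma)=c(\rho_0,\gamma_0)$ with $c\ne0$.

*Step 2: the network.* Given this proportionality, (2) shows that equivalence is the same as $\Pi_{0k}\equiv B_k+cWL_0^{-1}D_{0k}$ for all $k$. Subtracting $\Pi_{0k}=B_{0k}+W_0L_0^{-1}D_{0k}$, this is

$$
(cW-W_0)L_0^{-1}D_{0k}\equiv B_{0k}-B_k\qquad\text{for all }k. \tag{17}
$$

By (A3), for each column $j$ some $D_{0k}$ has a nonzero $j$th diagonal entry. So there is a diagonal matrix $\Gamma$ with $(cW-W_0)L_0^{-1}\equiv-\Gamma$. Diagonal matrices related by $\equiv$ are equal. Therefore

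$$
cW\equiv W_0-\Gamma L_0,\qquad B_k=B_{0k}+\Gamma D_{0k}. \tag{18}
$$

If $U=\{0\}$, the diagonal of the first relation gives $\Gamma=0$. Then (A4) gives $c=1$, so $\theta=\theta_0$. This proves Proposition 2.

If $U=\operatorname{span}(\iota)$, multiplying the first relation by $\iota$ gives $\Gamma\iota\in U$. So $\Gamma=\mu I$, and $cW=W_0-\mu L_0+\iota u'$ for some vector $u$. The diagonal gives $u=\mu\iota$, and the row sums give $c=1+\mu(\rho_0+N-1)$. This is (5).

Conversely, every admissible structure of the form (5) satisfies (18), and hence (17). This direction uses no hypothesis on the slopes.

Finally, impose the additional restrictions of Proposition 3. Since $\rho$ and $\rho_0$ are positive, $c>0$. Thus $\mu>-1/(\rho_0+N-1)$, which gives $1+\mu\rho_0>0$. The smallest off-diagonal entry of $W_0$ is zero, so by (5) that of $W$ is $\mu/c$. It too must be zero. Hence $\mu=0$ and $\theta=\theta_0$. ∎
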